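# Undecidable inequalities and untame moduli in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for some fixed $n$, the linear inequalities with integer coefficients between the squared distances of $n$ points which hold in all Hadamard spaces do not form a recursively enumerable set. Hence no algorithm decides which Hilbert space inequalities of this kind extend to Hadamard spaces, and no sound effective calculus derives all those that do. For every computable function $h$, we also construct an implication between such inequalities which is true in all Hadamard spaces and has a polynomial modulus in Hilbert spaces, while each of its moduli in Hadamard spaces eventually exceeds $h$. The main tool is a stability estimate for flat configurations with a linear error term.

**Keywords:** Hadamard spaces · Quadratic metric inequalities · Undecidability · Moduli · Proof mining.

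## 1 Introduction

Many convergence theorems for nonexpansive maps were first proved in Hilbert spaces and later carried over to Hadamard spaces. A recent instance is the work of Pinto [17] on the viscosity implicit rule

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).$$

There, convergence is obtained from a finitary statement, whose proof is guided by a false compactness principle that leaves no trace in the result (cf. [7]). The geometry enters through a few inequalities between finitely many points, which stand in for Hilbert space identities, and the resulting rates have low complexity. This is the usual experience in proof mining [13], and Kohlenbach [14] calls it proof-theoretic tameness.

Two questions lie behind this practice. Is there a calculus producing all the inequalities that survive the passage to Hadamard spaces? When a finitary statement survives, does its quantitative content survive with it? We answer both in the negative.

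By a *form* we mean an expression

$$L=\sum_{i,j\le n}a_{ij}\,d^2(x_i,x_j).$$

It is *valid* if $L\ge0$ for all points of all Hadamard spaces. In Hilbert spaces the corresponding property just says that a certain matrix is positive semidefinite.

Andoni, Naor and Neiman [1] showed that the valid forms determine the finite subsets of Hadamard spaces, whose description had been requested by Gromov [10], and they raised the problem of characterizing these forms. Toyoda settled the case of five points [20] and showed that a large family of inequalities from [1] is insufficient in general [21]. The closest result to ours is in [8]. It is proved there that embeddability of a finite metric space into a CAT(0) space is undecidable, and that it is characterized by an explicit sequence of valid forms. This does not settle the status of a given inequality. The form which excludes a non-embeddable space depends on the unknown reason for its non-embeddability, and the sequence is only guaranteed to generate all valid forms after taking limits.

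Our main result (Theorem 1) gives a one-parameter family of forms, on a fixed number of points, for which validity is $\Pi^0_1$-hard. It is a geometric counterpart of the theorem of Hatami and Norine [11] on inequalities between graph densities. Our second result (Theorem 2) concerns true implications between forms. Their moduli are always polynomial in Hilbert spaces, but in Hadamard spaces they can exceed any prescribed computable function.

Both proofs encode an iteration of affine maps in the generation of a convex hull. The encoding requires certain configurations to be flat. An inequality has no hypotheses, so flatness has to be paid for by a penalty term. Here there is an obstacle: a penalty of size $Q$ only locates points up to $\sqrt Q$, and no multiple of $Q$ absorbs such an error. Lemmas 1 and 2 overcome this. The proofs are collected after the references.

## 2 Preliminaries

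### 2.1 The geodesic setting

A Hadamard space is a complete geodesic space $X$ in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).\tag{CN}$$

Given $o,q\in X$, we use the quasilinearization of Berg and Nikolaev [2] to define

$$G(x):=\langle\overrightarrow{qo},\overrightarrow{ox}\rangle=\tfrac12\big(d^2(q,x)-d^2(o,x)-d^2(q,o)\big).$$

For $q=\phi(o)$, this is the function behind the variational inequality in [17]. The Cauchy–Schwarz inequality of [2] gives

$$|G(x)-G(y)|\le d(q,o)\,d(x,y).\tag{1}$$

Let $\lambda$ be a probability vector on points $x_1,\dots,x_N$. The function $\sum\lambda_id^2(\cdot,x_i)$ attains its minimum $V(\lambda)$ at a unique point $b(\lambda)$, the barycenter, and

$$\sum\lambda_id^2(y,x_i)\ge V(\lambda)+d^2(y,b(\lambda))\qquad(y\in X).\tag{2}$$

Barycenters satisfy Jensen's inequality for continuous convex functions. For these facts see [19].

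We also use the following facts from [5, Chapters II.2, II.3 and II.11].

- The distance to a closed convex set is a convex function.
- Gluing two Hadamard spaces along isometric closed convex subsets produces a Hadamard space, which contains both isometrically.
- The completed tangent cone at $m\in X$ is a Hadamard space, and the map $\log_m$ into it is nonexpansive and preserves distances from $m$.

In the tangent cone, $|\zeta|$ denotes the distance to the apex and $\langle\zeta,\zeta'\rangle:=\frac12(|\zeta|^2+|\zeta'|^2-d^2(\zeta,\zeta'))$. This product is positively homogeneous in each variable. It is also concave in each variable, because (CN) is an equality when $z$ is the apex.

### 2.2 Technical lemmas

The *defect* of $\lambda$ is

$$\Delta(\lambda):=\tfrac12\sum\lambda_i\lambda_jd^2(x_i,x_j)-V(\lambda).$$

It vanishes in Hilbert spaces. The first lemma shows that a single defect controls all the others linearly. The device of passing to the tangent cone at a barycenter is familiar from [12].

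**Lemma 1.** *If $\mu$ is the uniform probability on $x_1,\dots,x_N$, then $0\le\Delta(\lambda)\le N^2\Delta(\mu)$ for every probability vector $\lambda$.*

For a probability $\lambda$ on a finite subset of a vector space, $\bar\lambda$ denotes its mean.

**Lemma 2.** *Let $Z\subseteq\mathbb Q^D$ be finite and symmetric about some point, let $o\in Z$, and let $P$ be a compact subset of the relative interior of $\operatorname{conv}Z$. There are a valid form $Q_Z$ with rational coefficients in variables $(x_z)_{z\in Z}$ and a constant $C$ such that, in every Hadamard space:*

*(i) $Q_Z=0$ if $d(x_z,x_{z'})=|z-z'|$ for some Euclidean norm and all $z,z'$;*

*(ii) $\Delta(\lambda)\le Q_Z$ for every probability $\lambda$ on $Z$;*

*(iii) if $\bar\lambda,\bar\lambda'\in P$ and $\bar\lambda=(1-t)\bar\lambda'+tz$ with $z\in Z$ and $t\in[0,1]$, then for $G$ defined from $x_o$ and any point $q$,*

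$$G(b(\lambda))\le(1-t)G(b(\lambda'))+tG(x_z)+C\big(Q_Z+d(q,x_o)\sqrt{Q_Z}\big).$$

The square root occurs only multiplied by $d(q,x_o)$. It can therefore be absorbed by the form $Q_Z+d^2(q,x_o)$.

### 2.3 On metric projections and convex sets

Let $E$ be a Euclidean space with origin $o$, and let $S_1,\dots,S_N\subseteq E$ be closed convex cones. Glue to $E$ the *flaps* $S_l\times[0,\infty)$, identifying $(s,0)$ with $s$. The result is a Hadamard space $Y$. To each flap we assign a vector $c_l\in S_l$, its *tilt*. We write $P_S$ for the metric projection onto $S$.

**Lemma 3.** *Let $K\subseteq E$ be a closed convex cone which contains all tilts and satisfies, for every $l$,*

$$z\in K\ \wedge\ \tau\ge d(z+\tau c_l,S_l)\ \to\ P_{S_l}(z+\tau c_l)\in K.\tag{$\star$}$$

*Then*

$$\widetilde K:=K\cup\bigcup_l\{(x+hc_l,h):x\in K\cap S_l,\ h\ge0\}$$

*is closed and convex in $Y$. For every $\varepsilon>0$, some Hadamard space containing $Y$ isometrically has a point $q$ with $d(q,o)=\varepsilon$ such that*

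$$G=0\ \text{ on }\widetilde K\qquad\text{and}\qquad G(y)=\varepsilon\,d(y,K)\ \text{ for }y\in E.$$

We will also fold convex sets into $Y$. Let $u\perp S_l$ be a unit vector. Let $F\subseteq E$ be a convex set all of whose points with $\langle\cdot,u\rangle\le0$ have the form $s-hu$ with $s\in S_l$ and $h\ge0$. The *folding along $u$* sends such a point to $(s,h)$ and fixes the other points of $F$.

The folding is an isometric embedding of $F$ into $Y$. Indeed, $(s,h)$ and $s-hu$ are equally far from each point of $S_l$, and segments in $F$ cross $u^\perp$ inside $S_l$.

## 3 Simulating an iteration

Consider the directed graph with vertices $0,1,\dots,m,*,\infty$, where $m\ge1$, and edges

$$0\to a,\quad a\to *\quad(1\le a\le m),\qquad *\to0,\qquad 0\to\infty.$$

Every edge raises by one the *phase* in $\mathbb Z/3$ given by $p(0)=0$, $p(a)=p(\infty)=1$ and $p(*)=2$. Put $\kappa:=1/(m+3)$.

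**Definition 1.** *A* system *on $\mathbb R^D$ assigns to each vertex $j$ a rational affine map $g_j(\xi)=w_j+\frac\kappa2A_j\xi$, with $|w_j|\le\frac14$ and $\|A_j\|\le1$, such that $A_0=A_*=I$ and $w_0=w_*=w_\infty=0$.*

For $|\xi_0|\le\frac12$, let $O_j(\xi_0)$ consist of the points $g_{j_r}\cdots g_{j_1}(\xi_0)$, taken over all paths $0\to j_1\to\dots\to j_r=j$ with $r\ge0$. All these points have norm at most $\frac12$.

### 3.1 The model space

Convex hulls in CAT(0) complexes may require repeated use of the same generators [15]. We now build a space in which this repetition runs a given system.

Let $\mathbf e_0,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^{1+D}$, and put $M_j:=\kappa\operatorname{diag}(1,A_j)$. Let $E$ be the direct sum of copies $\iota_j(\mathbb R^{1+D})$, one for each vertex, and of the span of four further vectors $\ell_0,\ell_1,\ell_2,\omega$. These four vectors are orthonormal and orthogonal to the copies. Each $\iota_j$ is an isometry, and

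$$\langle\iota_iy,\iota_jy'\rangle=M_jy\cdot y'\quad\text{if }i\to j,\qquad\langle\iota_ay,\iota_by'\rangle=\kappa^2\,y\cdot y'\quad\text{if }1\le a<b\le m.$$

All other pairs of copies are orthogonal. In each block row of the Gram matrix, the norms of the off-diagonal blocks add up to less than $1$. So we have defined a rational inner product.

For $v=(t,s,x)\in\mathbb R^{2+D}$, put

$$\sigma_j(v):=t\ell_{p(j)}+\iota_j(s,x),\qquad W_j:=\sigma_j(\mathbb R^{2+D}).$$

A state $\xi$ at the vertex $j$ is represented by the ray through $\sigma_j(1,1,\xi)$.

For an edge $e=(i,j)$, orthogonalize the vectors $\iota_i\mathbf e_k-\iota_jM_j\mathbf e_k$, for $0\le k\le D$, in this order and without normalizing. This gives rational vectors $u_{e,0},\dots,u_{e,D}$. They are orthogonal to $W_j$, and to the vectors $u_{e',k}$ of any other edge $e'$ with head $j$. For suitable rational linear forms $\varphi_{e,k}$,

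$$\sigma_i(v)=t\ell_{p(i)}+\iota_jM_j(s,x)+\sum_{k=0}^D\varphi_{e,k}(v)u_{e,k}.$$

Let $\sigma_{e,k}(v)$ result from this expression by deleting the summands of index at most $k$, so that $\sigma_{e,-1}=\sigma_i$. With $c_j:=\sigma_j(2,2-\kappa,2w_j)$, we have

$$\sigma_{e,D}(v)+t(c_j-\ell_{p(i)})=\sigma_j(T_jv),\tag{3}$$

where

$$T_jv:=\big(2t,\ \kappa s+(2-\kappa)t,\ \kappa A_jx+2tw_j\big).$$

In particular, $T_j(1,1,\xi)=2(1,1,g_j(\xi))$. The map $T_j$ sends the cone

$$\Omega:=\{(t,s,x):t/2\le s\le2t,\ |x|\le t\}$$

into itself, and its interior into its interior. Define

$$C_j:=\sigma_j\Omega,\qquad C_{e,k}:=C_j+\sum_{k'=k}^D\sigma_{e,k'}\Omega\quad(0\le k\le D).$$

These cones are closed, since the sum of the $\ell$-coordinates is positive on each summand away from $o$.

Next, consider the functional on $E$ which adds the coordinate at $\ell_{p(j)+1}$ and the coordinates at $\iota_i\mathbf e_0$ for all $i$ other than $j$ and its predecessors. Let $\nu_j\in E$ represent a positive multiple of it, with $|\nu_j|\le\frac14$, and put $n_j:=\omega+\nu_j$. Then $n_j$ is orthogonal to $W_j$ and to every $W_i$ with $i\to j$.

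The *model space* $Y$ is obtained by gluing the following flaps to $E$.

- For each edge $e=(i,j)$ and $0\le k\le D$, a flap over $C_{e,k}+\mathbb R_+n_j$ with tilt $o$. Its *anchor* is the point $(o,|u_{e,k}|)$.
- For each vertex $j$, a flap over $C_j+\mathbb R_+n_j$ with tilt $c_j$. Its *anchor* is the point $(c_j,1)$.
- Two flaps over $\{o\}$, that is, two rays.

**Proposition 1.** *Let $\mathcal K_j$ be compact convex subsets of the unit ball of $\mathbb R^D$ which contain $0$ and satisfy $g_j(\mathcal K_i)\subseteq\mathcal K_j$ whenever $i\to j$. There is a cone $K\subseteq E$ satisfying the hypotheses of Lemma 3 such that, for $|\xi|\le1$:*

*(i) $\sigma_j(1,1,\xi)\in K$ if and only if $\xi\in\mathcal K_j$;*

*(ii) if $\mathcal K_\infty=\{\zeta:|\zeta|\le1,\ f\cdot\zeta\le0\}$ with $|f|=1$, and $f\cdot\xi\ge0$, then*

$$d(\sigma_\infty(1,1,\xi),K)=\eta'f\cdot\xi,$$

*where $\eta'>0$ depends only on $Y$.*

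Note that $\widetilde K$ contains all anchors and both rays.

### 3.2 Arbitrary Hadamard spaces

The next result says that any configuration with a small penalty has to run the system. Its error term does not depend on the length of the run.

**Proposition 2.** *Let $\Xi\subseteq\mathbb Q^D$ be a finite subset of the ball of radius $\frac12$, and let $\xi_0\in\Xi$. There are $\tau\in(0,1]$, a finite set $Z\subseteq Y$, a valid rational form $Q$ in variables $(x_z)_{z\in Z}$ which vanishes for $x_z=z$, and a constant $C$, with the following properties.*

*The set $Z$ contains $o$, the points $\hat\xi:=\tau\sigma_\infty(1,1,\xi)$ for $\xi\in\Xi$, and the set $A$ consisting of the anchors and $\tau\sigma_0(1,1,\xi_0)$.*

*For points $(x_z)$ and $q$ of any Hadamard space, define $G$ from $x_o$ and $q$, and put $\gamma:=\max\{0,\ G(x_a):a\in A\}$. Regard probabilities $\lambda,\mu$ on $\Xi$ as probabilities on the points $x_{\hat\xi}$. Then:*

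*(i) $\Delta(\lambda)\le Q$;*

*(ii) if $\bar\lambda=(1-t)\zeta+t\bar\mu$ with $\zeta\in O_\infty(\xi_0)$ and $t\in[0,1]$, then*

$$G(b(\lambda))\le(1-t)\gamma+t\sum_{\xi\in\Xi}\mu_\xi G(x_{\hat\xi})+C\big(Q+d(q,x_o)\sqrt Q\big).$$

## 4 Undecidability of inequalities

The computational input is a variant of the infinite Post correspondence problem [18]. Encoding this problem by affine contractions goes back to Dube [6], and testing equality through a square is standard for probabilistic automata (see [3]).

**Lemma 4.** *There are pairs $(u_a,v_a)$, $1\le a\le m$, of nonempty strings of digits with the following property. For every sufficiently large base $\mathsf B$, let $\mathcal S\subseteq[-1,1]$ be the closure of*

$$\mathcal S_0:=\{0.v_{a_1}\cdots v_{a_p}-0.u_{a_1}\cdots u_{a_p}:\ p\ge0,\ 1\le a_i\le m\}.$$

*Then $\mathcal S\cap\mathbb Q$ is $\Pi^0_1$-hard.*

**Theorem 1.** *There are $n\in\mathbb N$ and polynomials $a_{ij}\in\mathbb Z[r]$ of degree at most $4$ such that the set of rational $r\in[-1,1]$ for which*

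$$\sum_{i,j\le n}a_{ij}(r)\,d^2(x_i,x_j)\ge0$$

*holds in all Hadamard spaces is $\Pi^0_1$-hard. In particular, the valid forms on $n$ points with integer coefficients are not recursively enumerable.*

Validity in Hilbert spaces is decidable and is necessary for validity. We therefore obtain the following.

**Corollary 1.** *For this $n$, no algorithm decides whether an integer form on $n$ points which is nonnegative in Hilbert spaces is valid. Every effective calculus which derives only valid forms misses some valid integer form on $n$ points.*

The calculus may use auxiliary points, limits, set theory, or false principles whose finitary consequences are true. Only soundness and effectiveness matter.

## 5 On the limits of tameness

For rational forms $L_1,\dots,L_p,L$, consider the statement

$$L_1\le0\ \wedge\dots\wedge\ L_p\le0\ \to\ L\le0.\tag{$\dagger$}$$

**Definition 2.** *A function $\Phi:\mathbb N\to\mathbb N$ is a* modulus *for $(\dagger)$ in a class of spaces if, for all $k\in\mathbb N$ and all configurations of diameter at most $1$ in these spaces,*

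$$\max_iL_i\le\frac1{\Phi(k)+1}\ \to\ L\le\frac1{k+1}.$$

If $(\dagger)$ is true in all Hadamard spaces, then it has a modulus there, because the possible tables of squared distances form a closed cone (see [20, Section 2]). If it is true in Hilbert spaces, then it has a polynomial modulus in Hilbert spaces. This follows from the Łojasiewicz inequality [4, Corollary 2.6.7], applied on the compact semialgebraic set of Euclidean tables of diameter at most $1$.

**Theorem 2.** *For every computable $h:\mathbb N\to\mathbb N$ there is a statement $(\dagger)$, true in all Hadamard spaces, such that each of its moduli $\Phi$ in Hadamard spaces satisfies $\Phi(k)>h(k)$ for all sufficiently large $k$.*

Taking the Ackermann function for $h$, we get a statement with a polynomial modulus in Hilbert spaces and no primitive recursive modulus in Hadamard spaces. Thus there is no computable upper bound for the quantitative cost of the transfer that serves all statements $(\dagger)$.

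## 6 Final remarks

The number $n$ in Theorem 1 is large, and we have not tried to optimize it. The number of points in Theorem 2 is allowed to depend on $h$. Our statements are constructed for the purpose, and we do not claim that any convergence theorem in the literature has untame rates. Our results show that the tameness seen in [17] is a property of the particular proofs, which the geometry does not guarantee.

All our counterexamples live in locally compact spaces. We do not know whether a form which is nonnegative in all locally compact Hadamard spaces must be valid. The convex hull of a finite set need not be relatively compact [9], so the obvious argument fails. A positive answer would make local compactness itself a tame false principle for these inequalities.

## Proof of Lemma 1

Averaging (2) over $y=x_j$ with weights $\lambda_j$ gives $\Delta(\lambda)\ge0$.

Let $m:=b(\mu)$ and $\zeta_i:=\log_mx_i$, and put

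$$p_{ij}:=\tfrac12\big(|\zeta_i|^2+|\zeta_j|^2-d^2(x_i,x_j)\big)\le\langle\zeta_i,\zeta_j\rangle.$$

By the minimality of $m$ and the first variation formula [5, II.3.6],

$$\sum_i\langle\zeta_i,\zeta\rangle\le0\quad\text{for every }\zeta\text{ in the tangent cone}.\tag{4}$$

In particular, $\sum_ip_{ij}\le0$ for each $j$. Moreover,

$$\tfrac12\sum\lambda_i\lambda_jd^2(x_i,x_j)=\sum\lambda_i|\zeta_i|^2-\sum\lambda_i\lambda_jp_{ij}.\tag{5}$$

For $\lambda=\mu$, this gives $N^2\Delta(\mu)=-\sum_{i,j}p_{ij}$.

Let $\zeta$ be the barycenter of the $\zeta_i$ with weights $\lambda_i$. Minimality along the ray through $\zeta$ gives $|\zeta|^2=\sum\lambda_i\langle\zeta_i,\zeta\rangle$. As $\log_m$ is nonexpansive,

$$V(\lambda)\ge\sum\lambda_id^2(\zeta,\zeta_i)=\sum\lambda_i|\zeta_i|^2-\sum\lambda_i\langle\zeta_i,\zeta\rangle.$$

With (5), we get $\Delta(\lambda)\le\sum\lambda_i\varepsilon_i$, where $\varepsilon_i:=\langle\zeta_i,\zeta\rangle-\sum_j\lambda_jp_{ij}$. Jensen's inequality for the concave function $\langle\zeta_i,\cdot\rangle$ shows that $\varepsilon_i\ge0$. Hence, by (4),

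$$\Delta(\lambda)\le\sum_i\varepsilon_i\le-\sum_j\lambda_j\sum_ip_{ij}\le-\sum_{i,j}p_{ij}=N^2\Delta(\mu).\qquad\square$$

## Proof of Lemma 2

Let $N:=|Z|$, let $z\mapsto z^*$ be the symmetry, and put

$$Q^0:=\tfrac12\sum_{z,z'}d^2(x_z,x_{z'})-\tfrac N4\sum_zd^2(x_z,x_{z^*}).$$

Since $d^2(y,x_z)+d^2(y,x_{z^*})\ge\frac12d^2(x_z,x_{z^*})$ for every $y$, Lemma 1 gives $0\le\Delta(\lambda)\le Q^0$ for all $\lambda$.

On vectors $\alpha\in\mathbb R^Z$ with sum zero, define the quadratic function

$$\mathcal B(\alpha):=-\tfrac12\sum\alpha_z\alpha_{z'}d^2(x_z,x_{z'}).$$

Write $\delta_z$ for the Dirac probabilities, so that $\mathcal B(\delta_z-\delta_{z'})=d^2(x_z,x_{z'})$. We say that $y$ *represents $\lambda$ with error $\varepsilon$* if all the numbers

$$s_z:=\mathcal B(\delta_z-\lambda)+\varepsilon-d^2(y,x_z)$$

are nonnegative. By (2) at $x_z$, the barycenter $b(\lambda)$ represents $\lambda$ with error $Q^0$.

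For any probability $\mu$ on $Z$ we have the identity

$$\sum\mu_z\mathcal B(\delta_z-\lambda)=\mathcal B(\mu-\lambda)+V(\mu)+\Delta(\mu).$$

So (2) shows that every representative satisfies

$$\sum\mu_zs_z+d^2(y,b(\mu))\le\varepsilon+Q^0+\mathcal B(\mu-\lambda).\tag{6}$$

In particular, $\mathcal B(\mu-\lambda)\ge-2Q^0$. Every $\alpha$ with sum zero equals $\frac12\|\alpha\|_1(\mu-\lambda)$ for suitable $\mu,\lambda$. Therefore $\mathcal B'(\alpha):=\mathcal B(\alpha)+NQ^0|\alpha|^2$ is positive semidefinite.

Choose a rational basis $(\alpha^l)$ of the space of affine dependencies of $Z$, and set

$$Q_Z:=Q^0+\sum_l\mathcal B'(\alpha^l).$$

This form is valid and satisfies (ii). In a Euclidean configuration, $Q^0=0$ and $\mathcal B(\alpha)=|\sum\alpha_zz|^2$, which gives (i).

From now on, implicit constants depend only on $Z$ and $P$. By positive semidefiniteness, $\mathcal B(\mu-\lambda)\le O(Q_Z)$ whenever $\bar\mu=\bar\lambda$. Also, each point of $P$ is the mean of a probability whose weights are all bounded below by a fixed positive constant. Thus (6) has the following consequence. If $\bar\lambda\in P$ and $y$ represents $\lambda$ with error $O(Q_Z)$, then

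$$d^2(y,x_w)=\mathcal B(\delta_w-\lambda)+O(Q_Z)\ \ (w\in Z),\qquad d^2(y,b(\mu))=O(Q_Z)\ \ (\bar\mu=\bar\lambda).\tag{7}$$

For (iii), put

$$y':=b(\lambda'),\qquad y:=(1-t)y'\oplus tx_z,\qquad\lambda'':=(1-t)\lambda'+t\delta_z.$$

Apply (7) to $y'$. Since $\mathcal B$ is quadratic, we get for all $w\in Z$

$$(1-t)d^2(y',x_w)+t\,d^2(x_z,x_w)-t(1-t)d^2(y',x_z)=\mathcal B(\delta_w-\lambda'')+O(Q_Z).$$

By (CN), the point $y$ represents $\lambda''$ with error $O(Q_Z)$. Now apply (7) to $y$. It shows that (CN) for the triple $y',x_z,x_o$ is an equality up to $O(Q_Z)$, and that $d^2(y,b(\lambda))=O(Q_Z)$.

Subtracting this approximate equality from (CN) for $y',x_z,q$ yields

$$G(y)\le(1-t)G(y')+tG(x_z)+O(Q_Z).$$

Finally, (1) allows us to replace $y$ by $b(\lambda)$ at the stated cost. $\square$

## Proof of Lemma 3

The set $\widetilde K$ is closed, and it meets $E$ and each flap in a convex set. The retraction $Y\to E$ which forgets the height is nonexpansive and maps $\widetilde K$ into $K$.

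First consider $a\in K$ and a point $(y,h)$ with $y=x+hc$, $x\in K\cap S$ and $h>0$, in the flap over $S$ with tilt $c$. The geodesic between them passes through a point $s\in S$ minimizing $l_1+l_2$, where

$$l_1:=|a-s|,\qquad l_2:=\sqrt{|y-s|^2+h^2}.$$

We must show that $s\in K$, and we may assume that $s\ne a$. By minimality, $\mathbf n:=(a-s)/l_1+(y-s)/l_2$ is an outer normal to $S$ at $s$. As $y\in S$,

$$1=\big|\mathbf n+(s-y)/l_2\big|^2\ge|\mathbf n|^2+|s-y|^2/l_2^2,$$

so $|\mathbf n|\le h/l_2$. With $\varrho:=l_1/l_2$, we have $a+\varrho y=(1+\varrho)s+l_1\mathbf n$. Since $S$ is a cone, this point projects onto $(1+\varrho)s$, at distance at most $\varrho h$. Condition $(\star)$, with $z=a+\varrho x$ and $\tau=\varrho h$, gives $s\in K$. This proves convexity when there is a single flap.

Next let $y,y'\in\widetilde K$ lie in different flaps, over $S$ and $S'$. For $\delta>0$, choose $(s,s')\in S\times S'$ minimizing

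$$d(y,s)+\sqrt{|s-s'|^2+\delta^2}+d(s',y').$$

Apply the single-flap case to $E\times\mathbb R$, $K\times\mathbb R$ and $S\times\{0\}$, for which $(\star)$ still holds. The point $(s,0)$ lies on the geodesic from $y$ to $(s',\delta)$ and differs from the latter. Convexity of the distance to a convex set, together with the retraction, gives $d(s,K)\le\theta\,d(s',K)$ for some $\theta<1$.

The same holds with $s$ and $s'$ exchanged, so $s,s'\in K$. An accumulation point of these pairs as $\delta\to0$ gives a shortest path from $y$ to $y'$ inside $\widetilde K$. Hence $\widetilde K$ is convex.

Glue $\widetilde K\times[0,\infty)$ to $Y$ along $\widetilde K$, and let $q:=(o,\varepsilon)$. Clearly $G=0$ on $\widetilde K$. For $y\in E$, the retraction shows that

$$d(q,y)=\min_{x\in K}\Big(\sqrt{\varepsilon^2+|x|^2}+|x-y|\Big).$$

Put $y_0:=P_Ky$ and $\delta:=|y-y_0|$. Then $|x-y|^2\ge|x-y_0|^2+\delta^2$ for $x\in K$. By Minkowski's inequality, the minimum is at least $\sqrt{(\varepsilon+\delta)^2+|y_0|^2}$. Since $y-y_0\perp y_0$, this value is attained at $x=\varepsilon y_0/(\varepsilon+\delta)$, and its square is $\varepsilon^2+2\varepsilon\delta+|y|^2$. Thus $G(y)=\varepsilon\delta$. $\square$

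## Proof of Proposition 1

For a vertex $j$, put

$$B_j:=\sum_{e\text{ with head }j}C_{e,0},\qquad B_j^+:=B_j+\sum_{i\to j}C_i.$$

Let $\pi_j$ be the orthogonal projection onto $W_j$. Write $\ell:=\ell_{p(j)-1}$, and define the linear map

$$\Lambda_jz:=\sigma_j^{-1}\big(\pi_jz+\langle z,\ell\rangle c_j\big).$$

As $|c_j|\le3$, its norm is at most $4$. We have $\Lambda_j\sigma_j=I$ and $\Lambda_jn_j=0$. By (3), $\Lambda_j\sigma_{e,k}=T_j$ for every edge $e$ with head $j$ and $-1\le k\le D$.

For such an edge and $k\ge0$, consider the orthogonal projection onto

$$W_j+\mathbb R\ell+\operatorname{span}\{u_{e,k'}:k'>k\}.$$

It fixes $C_j$ and sends $\sigma_{e,k'}(v)$ to $\sigma_{e,\max(k,k')}(v)$. For any other edge $e'$ with head $j$, it sends $\sigma_{e',k'}(v)$ to $\sigma_{e,D}(v)$. So it maps $B_j^+$ into $C_{e,k}$, and it agrees on $B_j^+$ with the metric projection onto $C_{e,k}$. Consequently,

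$$\Lambda_jP_{C_{e,k}}x=\Lambda_jx\qquad(x\in B_j^+).\tag{8}$$

Define

$$\rho_j(t,s,x):=\max_{|f|\le1}\Big(f\cdot x-t\max_{\xi\in\mathcal K_j}f\cdot\xi\Big),\qquad R_j:=\rho_j\circ\Lambda_j.$$

The function $R_j$ is nonnegative, sublinear and $8$-Lipschitz. For $t\ge0$, we have $\rho_j(t,s,x)=d(x,t\mathcal K_j)$. Hence

$$\rho_j(T_jv)\le\kappa\rho_i(v)\qquad(i\to j,\ v\in\Omega).\tag{9}$$

Also $R_j(c_j)=0$, because $w_j=g_j(0)\in\mathcal K_j$.

Call the following cones *foreign to $j$*:

- the cones $C_i$, with $i$ neither $j$ nor a predecessor of $j$;
- the cones $\sigma_{e,k}\Omega$, with $k\ge0$ and the head of $e$ different from $j$.

The functional $\langle\nu_j,\cdot\rangle$ is positive on each of them away from $o$. For $C_i$, this is due to the coordinate at $\iota_i\mathbf e_0$.

For $e=(i,i')$, the only nonzero coordinates of $\sigma_{e,k}(v)$ at the vectors $\ell_0,\ell_1,\ell_2$ and $\iota_{i''}\mathbf e_0$ are $t$ at $\ell_{p(i)}$ and $\kappa s$ at $\iota_{i'}\mathbf e_0$. The latter is counted by $\nu_j$ unless $i'\to j$. In that case $p(i)=p(j)+1$, and the former is counted.

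By compactness there is $\beta\in(0,1]$, depending only on $Y$, such that $\langle\nu_j,y\rangle\ge\beta|y|$ on all sums of cones foreign to $j$. Put $\eta:=\beta/128$ and

$$K_j:=\{x+hn_j:x\in B_j,\ h\ge\eta R_j(x)\},\qquad K:=\sum_jK_j.$$

The convex cone $K$ contains all tilts. It is closed: the sum of the $\ell$-coordinates plus a large multiple of the $\omega$-coordinate is positive on each $K_j$ away from $o$. Write $H_j(z):=\langle z,n_j\rangle/|n_j|^2$.

*Claim.* For every $z\in K$ and every $j$, there are $x\in B_j^+$ and $z'\in E$ such that $z-x-z'\in\mathbb Rn_j$ and

$$\eta\big(R_j(x)+32|z'|\big)\le H_j(z).\tag{10}$$

To prove it, write $z=\sum_i(x_i+h_in_i)$ according to the definition of $K$. For $i\to j$, split $x_i=\sigma_i(v_i)+y_i$, with $v_i\in\Omega$ and $y_i$ in a sum of cones foreign to $j$. For the other $i\ne j$, the whole of $y_i:=x_i$ lies in such a sum. Put

$$x:=x_j+\sum_{i\to j}\sigma_i(v_i),\qquad z':=\sum_{i\ne j}\big(y_i+h_i(n_i-n_j)\big),$$

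and let $h:=\sum_{i\ne j}h_i$ and $\mu:=\sum_{i\ne j}|y_i|$. Then $|z'|\le\mu+h$.

For $i\to j$, we have $\rho_i(v_i)=R_i(x_i-y_i)\le h_i/\eta+8|y_i|$. Thus (9) and $\kappa\le\frac14$ give

$$\eta R_j(x)\le h_j+h/4+2\eta\mu.$$

On the other hand, $\langle n_i,n_j\rangle\ge\frac{15}{16}$ and $|n_j|^2\le\frac{17}{16}$, so

$$H_j(z)\ge h_j+h/2+\beta\mu/2.$$

The choice of $\eta$ now gives (10).

We verify $(\star)$, which is trivial for the two rays. For $S=C_{e,k}+\mathbb R_+n_j$, orthogonality gives

$$P_Sz=P_{C_{e,k}}(x+z')+H_j(z)n_j.$$

By (8), $R_j(P_{C_{e,k}}(x+z'))\le R_j(x)+8|z'|$. So $P_Sz\in K_j$ by (10).

For $S=C_j+\mathbb R_+n_j$, let $\tau\ge d(z+\tau c_j,S)$. Since $\ell\perp S$, we have $\tau\ge\langle z,\ell\rangle$, and so $\tau':=\tau+|z'|\ge\langle x,\ell\rangle$. The point

$$\pi_j(x+\tau'c_j)=\sigma_j\Lambda_jx+(\tau'-\langle x,\ell\rangle)c_j$$

lies in $C_j$. It therefore equals $P_{C_j}(x+\tau'c_j)$, and its $R_j$-value is at most $R_j(x)$. As $x+z'+\tau c_j$ is within $4|z'|$ of $x+\tau'c_j$, we obtain

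$$R_j\big(P_{C_j}(z+\tau c_j)\big)\le R_j(x)+32|z'|.$$

Again (10) gives $P_S(z+\tau c_j)\in K_j$.

The claim also shows that $\eta R_j\le H_j$ on $K$. At $\sigma_j(1,1,\xi)$ we have $H_j=0$ and $R_j=d(\xi,\mathcal K_j)$. Together with the definition of $K_j$, this proves (i).

For (ii), put $\psi:=\eta\,\iota_\infty(0,f)-n_\infty/|n_\infty|^2$. Since $w_\infty=0$, we have $\langle\psi,\cdot\rangle\le\eta R_\infty-H_\infty\le0$ on $K$. The orthogonal projection of $\sigma_\infty(1,1,\xi)$ onto $\psi^\perp$ is

$$\sigma_\infty(1,1,\xi')+\eta(f\cdot\xi')\,n_\infty,\qquad\text{where }\ \xi':=\xi-\frac{\eta^2}{|\psi|^2}(f\cdot\xi)f.$$

Here $|\xi'|\le1$ and $d(\xi',\mathcal K_\infty)=f\cdot\xi'$, so this point belongs to $K_\infty$. Hence (ii) holds with $\eta':=\eta/|\psi|=\eta(\eta^2+|n_\infty|^{-2})^{-1/2}$. $\square$

## Proof of Proposition 2

Choose a rational $\tau\in(0,1]$ so small that

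$$\tau+\sum_k|\varphi_{e,k}(\tau(1,1,\xi))|\le1$$

for all edges $e$ and all $|\xi|\le\frac12$. Choose a rational polytope $\mathcal P$ in the interior of $\Omega$ which contains all points $t(1,1,\xi)$ with $\tau/2\le t\le2\tau$ and $|\xi|\le\frac12$.

Cut $\mathcal P$ into cells along the hyperplanes $\varphi_{e,k}=0$. Let $\mathcal V$ consist of the vertices of the cells and the points $\tau(1,1,\xi)$ with $\xi\in\Xi$. For each $v\in\mathcal P$, fix a probability $\mu_v$ on $\mathcal V$ which has mean $v$ and is supported in one cell. For $v\in\mathcal V$, take $\mu_v=\delta_v$.

Call *marks* the points $\sigma(v)$, where $v\in\mathcal V$ and $\sigma$ is one of the maps $\sigma_j,\sigma_{e,k}$.

We use the following foldings, associated with each edge $e=(i,j)$.

- For $0\le k\le D$ and each sign, fold $\sigma_{e,k}\Omega+\mathbb Ru_{e,k}$ into the flap of $(e,k)$ along the direction of $\pm u_{e,k}$. The vector $\mp u_{e,k}$ goes to the anchor.
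- Fold $C_j+\mathbb R(c_j-\ell_{p(i)})$ into the flap of $j$ along $\ell_{p(i)}$. The vector $c_j-\ell_{p(i)}$ goes to the anchor.

In the first case the relative interior of the cone contains $\sigma_{e,k-1}\mathcal P\cup\sigma_{e,k}\mathcal P$. In the second case, by (3), it contains $\sigma_{e,D}\mathcal P\cup\sigma_j\mathcal P$. Call this compact set $P_F$, where $F$ is the cone with its folding.

For each $F$, choose a finite rational set $Z_F\subseteq F$ which contains $o$, the vector going to the anchor, and all marks in $F$, and whose convex hull has $P_F$ in its relative interior. We can make $Z_F$ symmetric, by adding its reflection about a sufficiently large multiple of a rational point in the relative interior of $F$.

Let $Z\subseteq Y$ be the union of the folded sets $Z_F$, and let $Q:=\sum_FQ_{Z_F}$. Since foldings are isometric, $Q$ vanishes for $x_z=z$. The points $\hat\xi$ lie in a single folded set, so (i) follows from Lemma 2(ii).

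Now fix points $(x_z)$ and $q$ in a Hadamard space, and put $\mathcal E:=Q+d(q,x_o)\sqrt Q$. Let $C_0$ bound the constants of Lemma 2 for the pairs $(Z_F,P_F)$. For $v\in\mathcal P$, let $G[\sigma,v]$ be the value of $G$ at the barycenter of the points $x_{\sigma(v')}$ with weights $\mu_v(v')$.

Consider an edge $e=(i,j)$, $v\in\mathcal P$, and $a:=|\varphi_{e,k}(v)|$. Choose the sign for which $\pm\varphi_{e,k}\ge0$ on the cell supporting $\mu_v$. The corresponding folding fixes $\sigma_{e,k-1}(v')$ for all $v'$ in that cell, as well as all points of $\sigma_{e,k}\Omega$. Moreover,

$$\sigma_{e,k}\Big(\frac v{1+a}\Big)=\frac1{1+a}\,\sigma_{e,k-1}(v)+\frac a{1+a}\,(\mp u_{e,k}).$$

Provided that $v/(1+a)\in\mathcal P$, Lemma 2(iii) gives

$$G\Big[\sigma_{e,k},\frac v{1+a}\Big]\le\frac{G[\sigma_{e,k-1},v]+a\gamma}{1+a}+C_0\mathcal E.$$

By (3), the second kind of folding gives the same estimate for the passage from $\sigma_{e,D}(v)$ to $\sigma_j(T_jv/(1+a))$, where $a$ is now the first coordinate of $v$.

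Start from $v=\tau(1,1,\xi)$ with $|\xi|\le\frac12$, and perform these $D+2$ steps in order. The accumulated divisor is

$$\Sigma:=1+\tau+\sum_k|\varphi_{e,k}(v)|\le2.$$

So all steps stay within $\mathcal P$, and we arrive at $\frac{2\tau}\Sigma\sigma_j(1,1,g_j(\xi))$. One more application of Lemma 2(iii), towards $o$, multiplies this point by $\Sigma/2$. Since $G(x_o)=0$, we conclude that

$$G[\sigma_j,\tau(1,1,g_j(\xi))]\le\tfrac12G[\sigma_i,\tau(1,1,\xi)]+\tfrac12\gamma+(D+3)C_0\mathcal E.$$

We have $G[\sigma_0,\tau(1,1,\xi_0)]\le\gamma$. Induction along paths therefore gives

$$G[\sigma_\infty,\tau(1,1,\zeta)]\le\gamma+2(D+3)C_0\mathcal E\qquad(\zeta\in O_\infty(\xi_0)).$$

Finally, mix in the points of $\Xi$ one at a time, with the weights prescribed by $t$ and $\mu$. This takes at most $|\Xi|$ further applications of Lemma 2(iii), in the folded cone containing $C_\infty$, and in the last one we use $\lambda$ to represent the resulting point. This proves (ii). $\square$

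## Proof of Lemma 4

Fix a deterministic Turing machine, with a two-way infinite tape, whose set of non-halting inputs is $\Pi^0_1$-complete. Represent its states, its tape symbols (including the blank $\sqcup$), and two further symbols $\#$ and $\mathsf p$ by distinct odd digits. The pairs $(u_a,v_a)$ are given by the following rules $v_a\to u_a$.

- $c\to c$, for each tape symbol $c$.
- $\#\to\sqcup\#\sqcup$ and $\mathsf p\to00$.
- $qc\to c'q'$, for each instruction moving right.
- $bqc\to q'bc'$, for each instruction moving left and each tape symbol $b$.

Let $\mathsf B$ exceed twice the largest digit plus one. For an input $I$, put

$$w':=\#\sqcup q_0I,\qquad w:=\mathsf p^{|w'|}w',\qquad r:=0.w.$$

By compactness, $r\in\mathcal S$ if and only if $0.v=0.w+0.u$ for the strings $v,u$ produced by some finite or infinite sequence of rules.

There are no carries, and the sum of two odd digits is not a digit in use. Hence $v$ begins with $w$, and the first $|w'|$ rules are $\mathsf p\to00$. These produce exactly $|w|$ zeros. After deleting them, the equation becomes $v'=w'u'$, up to trailing zeros. It has no finite solution, since every rule preserves the number of occurrences of $\#$.

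In an infinite solution, induction shows that $v'=\#I_0\#I_1\#\cdots$. Here $I_0=\sqcup q_0I\sqcup$, and $I_{k+1}$ is the successor of the configuration $I_k$, with a blank added at each end. Indeed, a non-halting configuration $I_k$ has a unique decomposition into left-hand sides of rules, and the right-hand sides spell its successor. A halting configuration has no such decomposition.

Conversely, an infinite computation gives a solution in this way. Thus $r\in\mathcal S$ if and only if the machine does not halt on $I$. $\square$

## Proof of Theorem 1

Take the pairs of Lemma 4, and consider the maps

$$(x,y)\mapsto\big(0.u_a+\mathsf B^{-|u_a|}x,\ 0.v_a+\mathsf B^{-|v_a|}y\big).$$

They induce affine maps on the vectors $(x,y,x^2,xy,y^2)\in\mathbb R^5$, whose linear parts have norm at most $10/\mathsf B$. Choose $\mathsf B$ as in Lemma 4 with $10/\mathsf B\le(\kappa/2)^3$.

After conjugation by a small rational homothety, these maps can be written as $g_0g_*g_a$ for a system on $\mathbb R^5$. Let $g_\infty$ be a small rational multiple of the linear map which reads off $y-x$ and $(y-x)^2$. For some rational $\varsigma\in(0,\frac14]$, we then have

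$$O_\infty(0)=\{\varsigma(r,r^2):r\in\mathcal S_0\},$$

where we omit the three vanishing coordinates.

Apply Proposition 2 with $\xi_0=0$ and $\Xi=\{0,\xi_1,\xi_2,\xi_3\}$, where

$$\xi_1=\varsigma(-1,1),\qquad\xi_2=\varsigma(0,-1),\qquad\xi_3=\varsigma(1,1).$$

For $r\in[-1,1]$, the probability

$$\lambda=\lambda(r):=\tfrac14\big((1-r)^2,\ 2(1-r^2),\ (1+r)^2\big)$$

on $\xi_1,\xi_2,\xi_3$ has mean $\varsigma(r,r^2)$.

Our variables are $(x_z)_{z\in Z}$, two points $q$ and $y$, and two further points $x_a',x_a''$ for each $a\in A$. Put

$$N_w(x,x'):=d^2(w,x)+d^2(w,x')-\tfrac12d^2(x,x')\ge0,$$

$$\Gamma_a:=N_q(x_a,x_a')+N_q(x_a,x_a'')+N_{x_o}(x_a',x_a'')\ge0.$$

Expanding, we find

$$\Gamma_a=4G(x_a)+2d^2(q,x_o)+N_{x_o}(x_a,x_a')+N_{x_o}(x_a,x_a'')+N_q(x_a',x_a'').$$

Hence $\gamma\le\sum_a\Gamma_a$. Next, put

$$\Pi_r:=\sum_i\lambda_id^2(y,x_{\hat\xi_i})-\tfrac12\sum_{i,j}\lambda_i\lambda_jd^2(x_{\hat\xi_i},x_{\hat\xi_j}).$$

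By (2) and Proposition 2(i), $d^2(y,b(\lambda))\le\Pi_r+Q$. Fix an integer $M\ge2C+1$, and define the form

$$L_r:=\sum_{a\in A}\Gamma_a+M\big(Q+d^2(q,x_o)\big)+\Pi_r-G(y).$$

Its coefficients are rational polynomials in $r$ of degree at most $4$. We show that, for $r\in[-1,1]$, it is valid exactly when $r\in\mathcal S$.

Let $r\in\mathcal S_0$. Proposition 2(ii), with $t=0$, gives

$$G(b(\lambda))\le\sum_a\Gamma_a+2C\big(Q+d^2(q,x_o)\big).$$

By (1),

$$G(y)\le G(b(\lambda))+d^2(q,x_o)+\Pi_r+Q.$$

Thus $L_r\ge0$. By continuity in $r$, the same holds for all $r\in\mathcal S$.

Let $r\notin\mathcal S$, and let $\mathcal K_j$ be the closed convex hull of $O_j(0)\cup\{0\}$. These sets satisfy the hypotheses of Proposition 1. The expression $(s-r)^2$ is an affine function of $(s,s^2)$. It vanishes at $s=r$ and is bounded away from zero on $\mathcal S$, which contains $0$. Therefore $\bar\lambda\notin\mathcal K_\infty$, and by Proposition 1(i),

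$$y:=\tau\sigma_\infty(1,1,\bar\lambda)\notin K.$$

Take $x_z=z$, and take $q$ from Lemma 3 with $d(q,o)=\varepsilon$. Place $x_a'$ and $x_a''$ on the two rays of $Y$, both at distance $d(o,a)$ from $o$. Then $Q=\Pi_r=0$. Also $\Gamma_a=4\varepsilon^2$, since $x_a,x_a',x_a''\in\widetilde K$. Consequently,

$$L_r=(4|A|+M)\varepsilon^2-\varepsilon\,d(y,K),$$

which is negative for small $\varepsilon$. Clearing denominators and applying Lemma 4 completes the proof. $\square$

## Proof of Theorem 2

Let $H(J):=1+\max\{h(k):k\le(J+1)^2\}$. By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $P$ in $m$ variables such that, over $\mathbb N$,

$$y=H(x)\ \leftrightarrow\ \exists\bar z\ P(x,y,\bar z)=0.$$

Let $\mathbf m(\bar n)$ be the vector of all monomials in $\bar n=(x,y,\bar z)$ of degree at most $2\deg P+2$. Increasing the $a$-th variable by one acts linearly on this vector. For $1\le a\le m$, let $g_a$ be a small positive rational multiple of this action on pairs of such vectors.

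Let $g_\infty$ be a small positive rational multiple of a rational linear map with

$$(\mathbf m(\bar n),t\,\mathbf m(\bar n))\mapsto(x+1)\Big(1,\ \frac1{x+1}+P(\bar n)^2+ty\Big),$$

where we again omit vanishing coordinates. This defines a system with all $w_j=0$.

For $t\in[0,1]$, put $\xi_t:=\frac14(\mathbf m(0),t\,\mathbf m(0))$. The points of $O_\infty(\xi_t)$ have positive first coordinate, and their slopes are exactly the numbers

$$\frac1{x+1}+P(\bar n)^2+ty,\qquad\bar n\in\mathbb N^m.\tag{11}$$

Apply Proposition 2 to $\xi_0$ and $\Xi=\{\xi_0,\zeta_1,\zeta_2,\zeta_3\}$, where

$$\zeta_1=\tfrac18(1,0),\qquad\zeta_2=\tfrac18(2,0),\qquad\zeta_3=\tfrac18(2,-1).$$

Write $G_i:=G(x_{\hat\zeta_i})$. Our statement $(\dagger)$, in the variables $(x_z)_{z\in Z}$ and $q$, is

$$Q\le0\ \wedge\ \bigwedge_{a\in A}G(x_a)\le0\ \wedge\ G_2-2G_1\le0\ \to\ G_1\le0.$$

To see that it is true, assume its hypotheses, so that $Q=\gamma=0$. For each $x\in\mathbb N$, the set $O_\infty(\xi_0)$ contains a point $\zeta=\frac\alpha8(1,s)$ with $s=1/(x+1)$. Here $0<\alpha\le\frac12$, because $|\zeta|\le\kappa/4\le\frac1{16}$. We have the convex combination

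$$\zeta_1=\frac{\zeta+(1-\alpha-\alpha s)\zeta_2+\alpha s\,\zeta_3}{2-\alpha}.$$

Proposition 2(ii) gives

$$(2-\alpha)G_1\le2(1-\alpha-\alpha s)G_1+\alpha sG_3,$$

that is, $G_1\le s(G_3-2G_1)$. Letting $x\to\infty$ yields $G_1\le0$.

For the lower bound, fix $J$ and put $t:=1/H(J)$. Every slope (11) is at least $1/(J+1)$. This is clear if $x\le J$ or $P(\bar n)\ne0$, and otherwise $ty=H(x)/H(J)\ge1$.

Let $f$ be the unit vector in the direction $(1/(J+1),-1)$, and let $\mathcal K_\infty$ be the corresponding half-ball of Proposition 1(ii). For $j\ne\infty$, let $\mathcal K_j$ be the closed convex hull of $O_j(\xi_t)\cup\{0\}$. Take $K$ from Proposition 1, $q$ from Lemma 3 with $\varepsilon=1$, and $x_z=z$.

Then $Q=0$, and $G$ vanishes at the anchors. At the remaining point of $A$,

$$G(\tau\sigma_0(1,1,\xi_0))\le\tau|\xi_0-\xi_t|\le t.$$

By Proposition 1(ii),

$$G_2=2G_1,\qquad G_1=\tau\eta'f\cdot\zeta_1\ge\frac{\tau\eta'}{16(J+1)}.$$

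The diameters of these configurations are bounded independently of $J$. After shrinking by a fixed factor, we obtain configurations of diameter at most $1$ which satisfy the hypotheses of $(\dagger)$ up to $1/H(J)$ and have $G_1\ge c/(J+1)$, with $c>0$ independent of $J$.

Given $k$, take $J:=\lfloor\sqrt k\rfloor$. For large $k$ we have $c/(J+1)>1/(k+1)$. Any modulus must therefore satisfy $\Phi(k)+1>H(J)\ge h(k)+1$. $\square$
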